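# A direct proof of set-completely positive matrix completion under arrowhead specification pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial matrix with arrowhead specification pattern need not have a completely positive completion, even if all of its fully specified principal submatrices are completely positive. For arrowheads of width one, Gabl gave sufficient conditions for set-completely positive completability, which he deduced from the exactness of a sparse conic relaxation. We prove his theorem directly and in full generality. The completion is written down explicitly, and Minkowski's theorem on extreme points, the only external result needed, supplies its factorization. The same argument gives a short proof of the exactness theorem for arbitrary width. We also show that the extreme point condition in the theorem is necessary, and that the boundedness condition can be dropped for pointed ground cones.

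**Keywords:** Matrix completion · Completely positive matrices · Copositive optimization

## 1 Introduction

Set-completely positive matrix completion asks whether the missing entries of a symmetric matrix can be chosen so that it becomes a sum of matrices $ww^T$, with all $w$ in a prescribed cone. A positive answer allows one large conic constraint in an optimization problem to be traded for several small ones.

Two classical results describe the patterns for which it suffices to inspect the fully specified principal submatrices. These are the chordal graphs in the positive semidefinite case [8] and the block-clique graphs in the completely positive case [5]. Arrowhead patterns, which occur in two-stage stochastic quadratic optimization, are chordal but in general not block-clique [6]. Completely positive completion therefore requires further conditions on the entries.

Such conditions were found by Gabl [7, Theorem 10]. His proof, the only one we know of, compares a quadratic optimization problem with its full conic reformulation and with a sparse relaxation. The relaxation is shown to be exact [7, Theorem 9] by means of a transformation of the objective, optimal value functions and their affine underestimators, and a recession cone criterion for closedness of projections. Convex separation, together with the closedness of the cone of completable matrices, then turns exactness for all objectives into completability [7, Theorem 5].

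We show that these steps can be omitted. The linear equations in the hypothesis express every specified block through the northwest block that all of them share. This one identity gives a formula for the completion, and it also shows that the relevant projections are closed. From Gabl's argument we keep only the passage to the extreme points of a compact convex set.

### 1.1 Notation and preliminaries

We write $[l:k]=\{l,\dots,k\}$ and $A\bullet B=\operatorname{trace}(A^TB)$, and $\mathcal S^n$ is the space of symmetric matrices of order $n$. Tuples such as $(x,y)$ are column vectors. We put $\hat u=(1,u)$, where the leading coordinate has index $0$.

A *ground cone* is a nonempty closed convex cone $\mathcal K$. Its dual cone is $\mathcal K^*$, and it is *pointed* if it contains no line. The set-completely positive cone $\mathcal{CPP}(\mathcal K)$ consists of all finite sums $\sum_l w_lw_l^T$ with $w_l\in\mathcal K$.

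We use **Minkowski's theorem** [9, Corollary 18.5.1]: every point of a compact convex set in a finite-dimensional space is a convex combination of extreme points of that set.

### 1.2 Lifted convex hulls

For $\mathcal F\subseteq\mathbb R^r$ let
$$
\mathcal G(\mathcal F)=\operatorname{cl}\operatorname{conv}\{\hat u\hat u^T: u\in\mathcal F\}.
$$
We call the matrices $\hat u\hat u^T$, $u\in\mathcal F$, its *generators*. A closed convex condition that holds for the generators holds on all of $\mathcal G(\mathcal F)$. For instance, if $\mathcal F$ is closed and convex, then
$$
\text{the leading column of every }W\in\mathcal G(\mathcal F)\text{ lies in }\{1\}\times\mathcal F. \tag{1}
$$

We need one inclusion from Burer's description of $\mathcal G(\mathcal F)$ [2, 3], and we include its proof.

**Lemma 1.** *Let $\mathcal K$ be a ground cone and $\mathcal F=\{u\in\mathcal K: a^Tu=d\}$. If*
$$
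W=\begin{bmatrix}1&u^T\\ u&U\end{bmatrix}\in\mathcal{CPP}(\mathbb R_+\times\mathcal K),\qquad a^Tu=d,\qquad a^TUa=d^2,
$$
*then $W\in\mathcal G(\mathcal F)$.*

*Proof.* Write $W=\sum_l w_lw_l^T$ with $w_l\in\mathbb R_+\times\mathcal K$, and put $v=(-d,a)$. Then $\sum_l(v^Tw_l)^2=v^TWv=0$, so every $w_l$ is orthogonal to $v$. Since $W_{00}=1$, one of these vectors, say $w_1$, has a positive leading entry. For $\varepsilon>0$, each $w_l+\varepsilon w_1$ is therefore a positive multiple of a vector in $\{1\}\times\mathcal F$. Hence $\sum_l(w_l+\varepsilon w_1)(w_l+\varepsilon w_1)^T$, divided by its $(0,0)$ entry, is a convex combination of generators. It tends to $W$ as $\varepsilon\to0$. ∎

### Contribution and outline

Section 2 states Gabl's conditions, and Section 3 proves his completion theorem. The later sections are not needed for that proof. Section 4 recovers his exactness theorem by the same argument, and Section 5 examines which of the conditions are needed.

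The individual tools are familiar. Reading linear equations and their squares as a kernel condition is standard in copositive optimization [2, 3] and is an instance of facial reduction [1]. The completion we construct is a flat extension in the terminology of [4]. Completing arrowhead matrices through a factorization of the shared block that suits all blocks at once is an idea used in [6]. Our contribution is to show that the hypotheses of [7] yield such a factorization directly.

## 2 Partial matrices with arrowhead specification pattern

Let $S\ge1$. An arrowhead partial matrix of width $m$ has the form
$$
\begin{bmatrix}
1&x^T&y_1^T&\cdots&y_S^T\\
x&X&Z_1^T&\cdots&Z_S^T\\
y_1&Z_1&Y_1&&*\\
\vdots&\vdots&&\ddots&\\
y_S&Z_S&*&&Y_S
\end{bmatrix},
$$
where $X\in\mathcal S^n$, $Y_i\in\mathcal S^m$, and $*$ marks the unspecified entries. Its *head* and its *blocks* are
$$
N=\begin{bmatrix}1&x^T\\x&X\end{bmatrix},\qquad
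M_i=\begin{bmatrix}1&x^T&y_i^T\\x&X&Z_i^T\\y_i&Z_i&Y_i\end{bmatrix},\quad i\in[1:S].
$$
More generally, $\operatorname{hd}(W)$ denotes the northwest submatrix of order $n+1$ of a matrix $W$.

Fix ground cones $\mathcal K\subseteq\mathbb R^n$ and $\mathcal K_i\subseteq\mathbb R^m$, and closed convex sets
$$
\mathcal F_0=\{x\in\mathcal K:f_0^Tx=d_0\},\qquad
\mathcal F_i=\{(x,y)\in\mathcal K\times\mathcal K_i: f_i^Tx+g_i^Ty=d_i\},\quad i\in[1:S].
$$
We call the partial matrix *admissible* if, for all $i\in[1:S]$, we have $M_i\in\mathcal{CPP}(\mathbb R_+\times\mathcal K\times\mathcal K_i)$ and
$$
\begin{aligned}
f_0^Tx&=d_0,& f_0^TXf_0&=d_0^2,\\
f_i^Tx+g_i^Ty_i&=d_i,\qquad& f_i^TXf_i+2g_i^TZ_if_i+g_i^TY_ig_i&=d_i^2.
\end{aligned} \tag{2}
$$

Define
$$
\mathcal X_0=\mathcal G(\mathcal F_0),\qquad
\mathcal X_i=\operatorname{hd}\big(\mathcal G(\mathcal F_i)\big),\quad i\in[1:S],\qquad
\mathcal X=\bigcap_{i=0}^S\mathcal X_i .
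$$
These are the sets of [7], with the pair $(x,X)$ identified with the matrix $N$. Gabl's conditions are:

- **i.** $g_i\in\operatorname{int}(\mathcal K_i^*)$ for all $i\in[1:S]$;
- **ii.** $\mathcal X$ is bounded;
- **iii.** every extreme point of $\mathcal X$ has the form $\hat x\hat x^T$.

For an admissible partial matrix, truncating the factors of $M_1$ shows that $N\in\mathcal{CPP}(\mathbb R_+\times\mathcal K)$. Lemma 1 therefore applies to $N$ and to each $M_i$, and gives
$$
M_i\in\mathcal G(\mathcal F_i)\quad\text{for }i\in[1:S],\qquad N\in\mathcal X. \tag{3}
$$

## 3 The completion theorem

Let $m=1$ and $\mathcal K_i=\mathbb R_+$, so that condition i reads $g_i>0$. Consider the affine functions
$$
\eta_i(x)=(d_i-f_i^Tx)/g_i ,
$$
and let $L_i$ and $L$ be the matrices determined by
$$
L_i\hat x=(1,x,\eta_i(x)),\qquad L\hat x=(1,x,\eta_1(x),\dots,\eta_S(x))\qquad\text{for all }x\in\mathbb R^n. \tag{4}
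$$

**Theorem 2** (Gabl [7, Theorem 10], with the completion made explicit). *Let $\mathcal K$ be any ground cone and assume i–iii. Then every admissible partial matrix of width one has a completion in $\mathcal{CPP}(\mathbb R_+\times\mathcal K\times\mathbb R_+^S)$, namely $LNL^T$, where $N$ is its head.*

*Proof.* **Step 1: the head determines the blocks.** Let $i\in[1:S]$. Every point of $\mathcal F_i$ has the form $(x,\eta_i(x))$, so every generator $W$ of $\mathcal G(\mathcal F_i)$ satisfies
$$
W=L_i\operatorname{hd}(W)L_i^T. \tag{5}
$$
This equation is linear in $W$, so it holds throughout $\mathcal G(\mathcal F_i)$. By (3), we get $M_i=L_iNL_i^T$. Since $L_i$ consists of the rows of $L$ that belong to the $i$-th block, $LNL^T$ is a completion.

**Step 2: the head is factorized.** From (5) and $\operatorname{hd}(L_iHL_i^T)=H$ we obtain
$$
\mathcal X_i=\{H\in\mathcal S^{n+1}: L_iHL_i^T\in\mathcal G(\mathcal F_i)\},\qquad i\in[1:S]. \tag{6}
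$$
These are linear preimages of closed convex sets. Hence $\mathcal X$ is closed and convex, and it is compact by ii. As $N\in\mathcal X$, Minkowski's theorem and iii give a convex combination
$$
N=\sum_l\lambda_l\,\hat x_l\hat x_l^T\qquad\text{with }\hat x_l\hat x_l^T\in\mathcal X .
$$
Here $\hat x_l\hat x_l^T\in\mathcal G(\mathcal F_0)$, and $(L_i\hat x_l)(L_i\hat x_l)^T\in\mathcal G(\mathcal F_i)$ by (6). Taking leading columns and using (1), we find
$$
x_l\in\mathcal F_0,\qquad (x_l,\eta_i(x_l))\in\mathcal F_i\quad\text{for }i\in[1:S]. \tag{7}
$$

**Step 3: the completion is factorized.** By (7), $L\hat x_l\in\mathbb R_+\times\mathcal K\times\mathbb R_+^S$. Therefore
$$
LNL^T=\sum_l\lambda_l\,(L\hat x_l)(L\hat x_l)^T\in\mathcal{CPP}(\mathbb R_+\times\mathcal K\times\mathbb R_+^S).\qquad ∎
$$

**Remark.** If all $g_i>0$, an admissible partial matrix has no positive semidefinite completion other than $LNL^T$. Indeed, let $M$ be such a completion, and let $v$ equal $(-d_i,f_i,g_i)$ on the coordinates of the $i$-th block and zero elsewhere. Then $v^TMv=0$ by (2), so $Mv=0$. This expresses the column of $y_i$ through the first $n+1$ columns, which are fully specified.

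## 4 A conditionally exact sparse relaxation

We return to arbitrary width $m$ and arbitrary ground cones $\mathcal K_i$. Consider the quadratic functions
$$
q_0(x)=x^TAx+a^Tx,\qquad q_i(x,y)=x^TB_iy+y^TC_iy+c_i^Ty,\quad i\in[1:S],
$$
and let $Q_i$, $i\in[0:S]$, be the symmetric matrices with $q_i(u)=Q_i\bullet\hat u\hat u^T$. The quadratic problem of [7] and its sparse relaxation have the values
$$
\begin{aligned}
\nu&=\inf\Big\{q_0(x)+\sum_{i=1}^Sq_i(x,y_i):\ x\in\mathcal F_0,\ (x,y_i)\in\mathcal F_i,\ i\in[1:S]\Big\},\\
\nu_{\rm rel}&=\inf\Big\{Q_0\bullet N+\sum_{i=1}^SQ_i\bullet M_i:\ \text{the partial matrix is admissible}\Big\}.
\end{aligned}
$$
Now $y_i$ is no longer determined by $x$. For the objectives below, however, an optimal $y_i$ can be chosen as an affine function of $x$. This choice is taken from Gabl's proof, and it lets us reuse Step 2.

**Theorem 3** (Gabl [7, Theorem 9]). *We always have $\nu_{\rm rel}\le\nu$. Equality holds if i–iii are satisfied and $B_i=b_ig_i^T$, $c_i=\beta_ig_i$ for some $b_i\in\mathbb R^n$ and $\beta_i\in\mathbb R$, $i\in[1:S]$.*

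*Proof.* A feasible point of the quadratic problem gives admissible blocks $(1,x,y_i)(1,x,y_i)^T$ with the same objective value. Hence $\nu_{\rm rel}\le\nu$.

For the converse, fix $i\in[1:S]$. By condition i, there is $\delta>0$ with $g_i^Ty\ge\delta\|y\|$ on $\mathcal K_i$. Unless $\mathcal K_i=\{0\}$, the set $\{y\in\mathcal K_i:g_i^Ty=1\}$ is thus nonempty and compact. Let $\bar y_i$ minimize $y^TC_iy$ over this set, and put $\bar y_i=0$ if $\mathcal K_i=\{0\}$. Define $\eta_i(x)=(d_i-f_i^Tx)\bar y_i$, and define $L_i$ by (4). Every $(x,y)\in\mathcal F_i$ satisfies
$$
(x,\eta_i(x))\in\mathcal F_i,\qquad q_i(x,y)\ge q_i(x,\eta_i(x)).
$$
To see this, put $s=g_i^Ty=d_i-f_i^Tx$. If $y=0$, then $\eta_i(x)=y$. Otherwise $s>0$, and $\eta_i(x)=s\bar y_i$ minimizes $z^TC_iz$ over $\{z\in\mathcal K_i:g_i^Tz=s\}$. That set contains $y$, and on it $q_i(x,z)=(b_i^Tx+\beta_i)s+z^TC_iz$.

Consequently, the closed convex conditions
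$$
L_i\operatorname{hd}(W)L_i^T\in\mathcal G(\mathcal F_i),\qquad Q_i\bullet W\ge Q_i\bullet\big(L_i\operatorname{hd}(W)L_i^T\big) \tag{8}
$$
hold for the generators, and hence for all $W\in\mathcal G(\mathcal F_i)$. The first of them implies (6), so Step 2 applies unchanged. The head of any admissible partial matrix is therefore a convex combination $N=\sum_l\lambda_l\hat x_l\hat x_l^T$ satisfying (7). By (3) and (8),
$$
Q_0\bullet N+\sum_{i=1}^SQ_i\bullet M_i\ \ge\ \sum_l\lambda_l\Big(q_0(x_l)+\sum_{i=1}^Sq_i\big(x_l,\eta_i(x_l)\big)\Big)\ \ge\ \nu .
$$
Taking the infimum, with $\inf\emptyset=\infty$, gives $\nu_{\rm rel}\ge\nu$. ∎

## 5 Discussion of the sufficient conditions

In this section $m=1$, $\mathcal K_i=\mathbb R_+$ and $g_i>0$. The matrices $L_i$ and $L$ are those of Section 3, and "completable" refers to the cone in Theorem 2. Conditions ii and iii are not assumed. We use two further standard facts:

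- The cone $\mathcal{CPP}(\mathcal D)$ is closed for every ground cone $\mathcal D$ [10, Lemma 1].
- In a closed convex set that contains no line, every point is a convex combination of extreme points plus an element of the recession cone [9, Theorem 18.5].

Define
$$
\mathcal D_0=\{(t,x)\in\mathbb R_+\times\mathcal K:f_0^Tx=td_0\},\qquad
\mathcal D_i=\{(t,x)\in\mathbb R_+\times\mathcal K:f_i^Tx\le td_i\},\quad i\in[1:S],
$$
and put $\mathcal D=\bigcap_{i=0}^S\mathcal D_i$ and $\mathcal C=\bigcap_{i=0}^S\mathcal{CPP}(\mathcal D_i)$. Then
$$
\mathcal X=\{H\in\mathcal C:H_{00}=1\}=\{\text{heads of admissible partial matrices}\}. \tag{9}
$$
The first set lies in the second, as one checks on the generators of each $\mathcal G(\mathcal F_i)$. For $H$ in the second set, the blocks $L_iHL_i^T$ are admissible, because $L_i$ maps $\mathcal D_i$ to vectors of $\mathbb R_+\times\mathcal K\times\mathbb R_+$ orthogonal to $(-d_i,f_i,g_i)$, and $\mathcal D_0$ is orthogonal to $(-d_0,f_0)$. The third set lies in the first by (3).

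**Proposition 4.**

*a) If every admissible partial matrix is completable, then iii holds.*

*b) If $\mathcal K$ is pointed and iii holds, then every admissible partial matrix is completable.*

*Proof.* a) Let $N$ be an extreme point of $\mathcal X$. By (9), it is the head of an admissible partial matrix. Take a completion $\sum_lw_lw_l^T$ with
$$
w_l=(t_l,x_l,y_{l1},\dots,y_{lS})\in\mathbb R_+\times\mathcal K\times\mathbb R_+^S.
$$
As in Lemma 1, the equations (2) force $f_0^Tx_l=t_ld_0$ and $f_i^Tx_l+g_iy_{li}=t_ld_i$. Thus $N=\sum_lu_lu_l^T$ with $u_l=(t_l,x_l)\in\mathcal D$. If $t_l=0$, then $N\pm u_lu_l^T\in\mathcal X$ by (9), so $u_l=0$. The remaining terms express $N$ as a convex combination of the matrices $t_l^{-2}u_lu_l^T\in\mathcal X$. By extremality, $N$ equals one of them.

b) We may assume $\mathcal X\ne\emptyset$. By (9), $\mathcal X$ is closed and convex and contains no line, and its recession cone lies in $\mathcal R=\{R\in\mathcal C:R_{00}=0\}$. By iii and the derivation of (7), its extreme points are matrices $pp^T$ with $p\in\mathcal D$ and $p_0=1$. After scaling, we obtain
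$$
H\in\mathcal{CPP}(\mathcal D)+\mathcal R\qquad\text{for every }H\in\mathcal C\text{ with }H_{00}>0. \tag{10}
$$

We claim that $\mathcal R\subseteq\mathcal{CPP}(\mathcal D)$. Fix one vector $p$ as above, and let $e=(1,0,\dots,0)$. Since $\mathcal K$ is pointed, there is a vector $h$ with $h^Tu>0$ for all nonzero $u\in\mathbb R_+\times\mathcal K$. Every nonzero $R\in\mathcal R$ then satisfies $Re=0$ and $h^TRh>0$. For such an $R$ and $\varepsilon>0$, put
$$
P=I+\varepsilon ph^T,\qquad H=PRP^T,\qquad z=(1+\varepsilon h^Tp)e-\varepsilon h .
$$
The matrix $P$ maps each $\mathcal D_i$ into itself, so $H\in\mathcal C$. From $P^Te=e+\varepsilon h$ and $P^Tz=(1+\varepsilon h^Tp)e$ we get
$$
H_{00}=\varepsilon^2h^TRh>0,\qquad z^THz=0.
$$
By (10), $H=H'+R'$ with $H'\in\mathcal{CPP}(\mathcal D)$ and $R'\in\mathcal R$. Both summands are positive semidefinite, so $0=z^TR'z=\varepsilon^2h^TR'h$, which forces $R'=0$. Hence $PRP^T\in\mathcal{CPP}(\mathcal D)$, and letting $\varepsilon\to0$ proves the claim.

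By (9) and (10), the head $N$ of any admissible partial matrix now lies in $\mathcal{CPP}(\mathcal D)$. Step 1 of Theorem 2, which did not use ii, shows that $LNL^T$ is a completion. It lies in the required cone because $L\mathcal D\subseteq\mathbb R_+\times\mathcal K\times\mathbb R_+^S$. ∎

In particular, for the classical completely positive cone, condition iii holds exactly when all admissible partial matrices are completable. For general ground cones, ii cannot be omitted.

**Example 1.** Let $\mathcal K=\mathbb R$, $S=2$ and $f_0=d_0=0$, and take the equations $x+y_1=1$ and $-x+y_2=1$. Then $\mathcal X$ consists of the heads with $|x|\le1$ and $X\ge x^2$. These inequalities are necessary by (1) and positive semidefiniteness. They are sufficient by (9), because
$$
N=\hat x\hat x^T+(X-x^2)(0,1)(0,1)^T
$$
and each $\mathcal D_i$ contains $\hat x$ and at least one of $\pm(0,1)$. Thus i and iii hold. The head with $x=0$ and $X=2$ belongs to the admissible partial matrix
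$$
\begin{bmatrix}1&0&1&1\\0&2&-2&2\\1&-2&3&*\\1&2&*&3\end{bmatrix}.
$$
By the remark in Section 3, its only positive semidefinite completion has $*=-1$. That matrix is not in $\mathcal{CPP}(\mathbb R_+\times\mathbb R\times\mathbb R_+^2)$.

## Conclusion and outlook

An admissible arrowhead partial matrix of width one has a single candidate for a completion, namely $LNL^T$. Under Gabl's conditions, decomposing the head into extreme points factorizes this candidate, and no optimization problem is needed. For larger width, the same argument proves exactness of the sparse relaxation, but the head no longer determines the blocks. It would be interesting to find conditions that give completability in that case.
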